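# AN EXACT MINIMAXITY CRITERION FOR A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal mean, observed with unit variance, is known to lie in $[-m,m]$, and the loss is squared error. Casella and Strawderman showed that a two point prior is least favorable when $m\le m_0\approx1.0567$. We give the corresponding result for every $m$. A finitely supported prior is least favorable if and only if it is symmetric, charges both endpoints, meets the first order conditions at its atoms, and satisfies one inequality at the origin. The proof rests on a sharp bound: the risk function of the Bayes rule against any $k$ point prior takes no value more than $2k$ times. It follows that, as $m$ varies, the number of atoms changes only by one and only at the origin. We also prove that a three point prior is least favorable exactly when $m_0<m\le m_1$, where $2<m_1<2.01$. This confirms a conjecture of Casella and Strawderman.

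*Key words and phrases.* Minimax, bounded normal mean, least favorable prior, sign changes, heat equation.

## 1. Introduction.

We estimate the mean $\theta$ of a normal variable with variance one, under squared error loss, knowing that $|\theta|\le m$. The minimax estimator is unique and is Bayes against a prior with finitely many atoms (Ghosh, 1964). The atoms satisfy a finite system of equations. The difficulty is to show that a solution of this system has no larger risk anywhere else in the interval.

Casella and Strawderman (1981) overcame this difficulty for two atoms. They showed that the maximum risk occurs at the center or at the endpoints, and deduced that the two point prior is least favorable exactly when $m\le m_0\approx1.0567$. For three atoms they gave a sufficient condition, which holds for approximately $1.4\le m\le1.6$, and conjectured that three atoms suffice for all $m_0<m\le2$. Later work on the scalar problem includes large $m$ asymptotics (Bickel, 1981) and numerical methods (Kempthorne, 1987; Gourdin, Jaumard and MacGibbon, 1994; Montiel Olea and Zubova, 2026). Barletta and Dytso (2026b) showed that the number of atoms is at least of order $m\sqrt{\log m}$. We know of no earlier proof of the conjecture, and of no extension of the two point criterion to more atoms.

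More is known about a related problem, that of maximizing mutual information over priors on $[-m,m]$. There the analogue of the risk function of a $k$ point prior meets a level at most $2k$ times (Dytso, Yagli, Poor and Shamai, 2020). From this bound Barletta and Dytso (2026a) deduced that the support can change only at the origin. Fan, Zou, Gao and Wang (2026) reduced optimality to a test at the origin and proved that the number of atoms is monotone in $m$. The bound holds in that problem because it reduces to counting solutions of $f=\text{constant}$, where the marginal density $f$ is linear in the prior. Under squared error loss one must instead count the zeros of $2ff''-f'^2+\lambda f^2$, which can involve of the order of $k^2$ different exponentials.

In this paper we show that the bound $2k$ holds for squared error loss as well. The main step is to construct a nonlinear function of the marginal density which satisfies a linear parabolic equation in the noise variance. From the bound we obtain a necessary and sufficient condition for minimaxity, valid for every $m$, and a local description of all changes in the support. These two deductions follow the pattern of the information theoretic papers just cited. We then determine the exact range of the three point prior. We do not prove that the number of atoms is monotone beyond that range.

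Section 2 fixes notation. Section 3 treats priors with any number of atoms, and Section 4 treats the three point prior.

## 2. Notation.

Let $X\sim N(\theta,1)$. Write $\phi_t$ for the $N(0,t)$ density and $\phi=\phi_1$. For a compactly supported prior $\tau$ let $f=\phi*\tau$. The Bayes rule is
$$\delta_\tau(x)=x+f'(x)/f(x).$$
Its risk $R_\tau(\theta)=E_\theta(\delta_\tau(X)-\theta)^2$ will be considered for all real $\theta$. Since $\delta_\tau$ is bounded, $R_\tau$ extends to an entire function, and it tends to $+\infty$ as $\theta\to\pm\infty$. Stein's (1981) identity gives
$$R_\tau(\theta)=1+E_\theta W(X),\qquad W=2\frac{f''}{f}-\Big(\frac{f'}{f}\Big)^2=2(\delta_\tau'-1)+(\delta_\tau-x)^2. \tag{2.1}$$
Put
$$r(\tau)=\int R_\tau\,d\tau,\qquad F_\tau=R_\tau-r(\tau).$$

We use the following standard facts (Ghosh, 1964; Ferguson, 1967, Chapter 2). A least favorable prior on $[-m,m]$ exists, and the unique minimax estimator is Bayes against it. A prior $\tau$ on $[-m,m]$ is least favorable if and only if $F_\tau\le0$ on $[-m,m]$.

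Since $\delta_\tau$ determines $f$, and hence $\tau$, the least favorable prior $\tau_m$ is unique and symmetric, and $\delta_\tau$ is minimax if and only if $\tau=\tau_m$. The support of $\tau_m$ consists of zeros of $F_{\tau_m}$ and is therefore finite. Let $k(m)$ be its size.

Call a prior $\tau$ on $[-m,m]$ with exactly $k$ atoms *stationary* if

- it is symmetric and $\pm m$ are atoms;
- $F_\tau=0$ at every atom;
- $F_\tau'=0$ at every atom in $(-m,m)$.

After symmetry is taken into account, these are $k-2$ equations in $k-2$ unknowns. For a symmetric $k$ point prior define
$$\Delta(\tau)=\begin{cases}R_\tau(0)-r(\tau),&k\text{ even},\\ R_\tau''(0),&k\text{ odd}.\end{cases}$$

## 3. Minimaxity of the Bayes rule against a $k$ point prior.

Theorem 3.1 below characterizes the minimax estimator for every $m$. It depends on two lemmas, which hold for arbitrary $k$ point priors, symmetric or not.

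We need Sturm's theorem in the following form (Angenent, 1988). Suppose that $u$ is a smooth solution of $u_t=\frac12u_{xx}+Qu$ on $[-L,L]\times[t_0,1]$, that $Q$ is smooth, and that $u(\pm L,t)\ne0$ for all $t$. Then the number of zeros of $u(\cdot,t)$ is finite and nonincreasing for $t_0<t<1$.

**LEMMA 3.1.** *If $\tau$ has exactly $k$ atoms, then for every real $\lambda$ the function $W+\lambda$ has at most $2k$ sign changes.*

PROOF. For $0<t\le1$ let $f(x,t)=\phi_t*\tau(x)$ and $y=f_x/f$. Then $f_t=\frac12f_{xx}$ and $y_t=\frac12y_{xx}+yy_x$. Put
$$h(t)=\int_0^{1-t}e^{\lambda v}\,dv,$$
so that $-h'=1+\lambda h=e^{\lambda(1-t)}$. Define smooth functions of $(y,t)$ by
$$T=\{1+h(y^2+\lambda)\}^{1/2}=\{e^{\lambda(1-t)}+hy^2\}^{1/2},\qquad \zeta=\frac{y^2+\lambda}{1+T}.$$
Then $T=1+h\zeta$ and $h\zeta^2+2\zeta=y^2+\lambda$. Differentiating the last equation gives
$$\zeta_y=\frac yT,\qquad \zeta_{yy}=\frac{e^{\lambda(1-t)}}{T^3},\qquad \zeta_t=\frac{e^{\lambda(1-t)}\zeta^2}{2T}=\tfrac12\zeta_{yy}\,(\zeta T)^2. \tag{3.1}$$

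Now consider
$$u(x,t)=f_{xx}+\lambda f-f\,\zeta(y,t).$$
At $t=1$ we have $T=1$, so
$$u(x,1)=\tfrac12f\,(W+\lambda). \tag{3.2}$$
Since $y^2+\lambda-\zeta=\zeta T$, we also have $y_x=f_{xx}/f-y^2=u/f-\zeta T$. The equations for $f$ and $y$ give
$$(\partial_t-\tfrac12\partial_x^2)(f\zeta)=f\,(\zeta_t-\tfrac12\zeta_{yy}y_x^2).$$
Combining this with (3.1), we find
$$u_t-\tfrac12u_{xx}=\tfrac12f\zeta_{yy}\{y_x^2-(\zeta T)^2\}=\tfrac12\zeta_{yy}\,(y_x-\zeta T)\,u. \tag{3.3}$$
This is an equation of the kind covered by Sturm's theorem.

We next locate the zeros of $u$. The numbers $T-1$ and $y^2+\lambda$ never have opposite signs, so $\zeta\le(y^2+\lambda)/2$. Let $\langle\cdot\rangle$ denote posterior expectation given $x$ when the noise variance is $t$. Then
$$ty=\langle\theta-x\rangle,\qquad t^2f_{xx}/f=\langle(\theta-x)^2\rangle-t.$$
If $d(x)$ is the distance from $x$ to the support of $\tau$, it follows that
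$$t^2u/f\ \ge\ \langle(\theta-x)^2\rangle-\tfrac12\langle\theta-x\rangle^2-t+\tfrac12\lambda t^2\ \ge\ \tfrac12d(x)^2-t+\tfrac12\lambda t^2. \tag{3.4}$$
Hence there is an $L$ such that $u>0$ for $|x|\ge L$ and $0<t\le1$. For small $t$, (3.4) also shows that $u>0$ whenever $d(x)\ge2\sqrt t$.

Near an atom $\theta_i$ write $x=\theta_i+\xi\sqrt t$ with $|\xi|\le2$. The relative contribution of the other atoms is exponentially small in $1/t$. Therefore, as $t\to0$,
$$tf_{xx}/f\to\xi^2-1,\qquad \sqrt t\,y\to-\xi\qquad\text{in }C^1[-2,2].$$
Also $\zeta(0,t)$ is bounded, $|\zeta_y|\le h^{-1/2}$, and $h(0)>0$. Thus $t\zeta\to0$, and $tu/f\to\xi^2-1$, in $C^1[-2,2]$. So for all small $t$ the function $u(\cdot,t)$ has exactly two zeros near each atom, and no others.

By (3.3) and Sturm's theorem, $u(\cdot,t)$ has at most $2k$ zeros for every $t<1$. Any finite set of sign changes of $u(\cdot,1)$ persists for $t$ slightly less than one. The lemma now follows from (3.2). □

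REMARK. For $\lambda>0$, the function $u$ was chosen to vanish when $f$ is replaced by
$$1+e^{\lambda(1-t)/2}\cos\{\sqrt\lambda\,(x-b)\},$$
wherever this is positive. These are the solutions of the heat equation which at $t=1$ have the $\cos^2$ shape found by Bickel (1981). Comparison with a family of special solutions is a familiar device for parabolic equations; see Galaktionov (2004).

**LEMMA 3.2.** *If $\tau$ has exactly $k$ atoms, then for every real $c$ the function $R_\tau-c$ has at most $2k$ real zeros, counted with multiplicity.*

PROOF. By (2.1),
$$e^{\theta^2/2}\{R_\tau(\theta)-c\}=\int e^{\theta x}g(x)\,dx,\qquad g=\phi\,(W+1-c).$$
The function $g$ is analytic and not identically zero, and by Lemma 3.1 it has at most $2k$ sign changes. Such an integral has no more zeros, counted with multiplicity, than $g$ has sign changes (Karlin, 1957). Indeed, if $g$ changes sign at $x_0$, then multiplying by $e^{-\theta x_0}$ and differentiating replaces $g$ by $(x-x_0)g$, which has one sign change fewer. Rolle's theorem and induction complete the argument. □

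We can now prove the main theorem.

**THEOREM 3.1.** *Let $m>0$ and let $\tau$ be a prior on $[-m,m]$ with exactly $k$ atoms. Then $\tau$ is least favorable, and $\delta_\tau$ is minimax, if and only if $\tau$ is stationary and $\Delta(\tau)\le0$.*

*In that case $F_\tau$ has simple zeros at $\pm m$, double zeros at the other nonzero atoms, and no further real zeros except possibly the origin. The order of $F_\tau$ at the origin is $0$ for even $k$ and $2$ for odd $k$ when $\Delta(\tau)<0$. It is larger by two when $\Delta(\tau)=0$.*

PROOF. Suppose that $\tau$ is least favorable. Then it is symmetric, and each atom in $(-m,m)$ is a zero of $F_\tau$ of order at least two. Since $F_\tau(m)\le0$ and $F_\tau\to\infty$, there is also a zero in $[m,\infty)$. If $\pm m$ were not atoms, there would be more than $2k$ zeros, contrary to Lemma 3.2. Hence $\tau$ is stationary. The inequality $F_\tau\le0$ near the origin gives $\Delta(\tau)\le0$.

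Conversely, let $\tau$ be stationary with $\Delta(\tau)\le0$. Write
$$F_\tau(\theta)=(\theta^2-m^2)\,G(\theta)\prod_{|\theta_i|<m}(\theta-\theta_i)^2, \tag{3.5}$$
where the product runs over the $k-2$ interior atoms. The function $G$ is even, analytic, and positive for large $|\theta|$. By Lemma 3.2 it has at most two real zeros, counted with multiplicity. Moreover $G(0)$ is a positive multiple of $-\Delta(\tau)$.

If $G(0)>0$, the number of zeros of $G$ in $(0,\infty)$ is even. By symmetry it is at most one, so it is zero. If $G(0)=0$, the origin is a double zero and there are no others. In both cases $G(\theta)>0$ for $\theta\ne0$. By (3.5), $F_\tau\le0$ on $[-m,m]$, so $\tau$ is least favorable. The orders of the zeros can also be read from (3.5). □

For $k=2$ the symmetric prior on $\pm m$ is automatically stationary, and $\Delta\le0$ says that $R_\tau(0)\le R_\tau(m)$. This is the criterion behind Theorem 3.1 of Casella and Strawderman (1981). The factorization (3.5) is the one used by Fan et al. (2026, Lemma 2.1) for mutual information.

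The next theorem describes how the support can change with $m$.

**THEOREM 3.2.** *Fix $m^*>0$ and put $k=k(m^*)$. For some $\varepsilon>0$, the function $k(m)$ is constant on each of $(m^*-\varepsilon,m^*)$ and $(m^*,m^*+\varepsilon)$, with value $k$ or $k+1$. Each nonzero atom of $\tau_{m^*}$ continues as a single atom of $\tau_m$.*

*The value $k+1$ can occur only if $\Delta(\tau_{m^*})=0$. In that case $\tau_m$ has an additional atom at the origin if $k$ is even, and has a symmetric pair in place of the central atom if $k$ is odd.*

*The numbers $m_j=\inf\{m:k(m)>j+2\}$, $j\ge0$, increase strictly to infinity. We have $k(m_j)=j+2$, and $k(m)=j+3$ on an interval immediately to the right of $m_j$.*

PROOF. The functional $r$ is weakly continuous on priors supported in a fixed compact set. Rescaling $\tau_{m^*}$ to $[-m,m]$ shows that every weak limit point of $\tau_m$, as $m\to m^*$, is least favorable on $[-m^*,m^*]$. By uniqueness $\tau_m\to\tau_{m^*}$. The Bayes rules then converge pointwise and boundedly, so $F_{\tau_m}\to F_{\tau_{m^*}}$ locally uniformly in the complex plane.

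By Hurwitz's theorem, for $m$ near $m^*$ the zeros of $F_{\tau_m}$ in $[-m,m]$ lie near the real zeros of $F_{\tau_{m^*}}$, and their total order near each one is no greater than its order. By weak convergence, $\tau_m$ has at least one atom near each atom of $\tau_{m^*}$. Each interior atom is a zero of order at least two. The orders listed in Theorem 3.1 therefore allow exactly one atom near each nonzero atom of $\tau_{m^*}$. They allow one extra atom near the origin, and only when $\Delta(\tau_{m^*})=0$. Symmetry forces the two configurations described in the theorem.

To show that $k(m)$ is constant on each side of $m^*$, parametrize the symmetric $k$ point priors with end atoms $\pm m$ by the vector $z\in\mathbb R^{k-2}$ of free masses and positive interior atoms. Let $z^*$ correspond to $\tau_{m^*}$.

The functions $r$ and $\Delta$ are analytic in $(m,z)$ near $(m^*,z^*)$. To see this, let the parameters take nearby complex values. On a compact set of real $x$, the function $f$ stays away from zero by continuity. Outside a large enough such set, one end atom dominates the others. Thus $\delta(x)$ is holomorphic in the parameters and uniformly bounded for real $x$.

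For any two priors,
$$r(\sigma)=r(\tau)+\int F_\tau\,d\sigma-\int(\delta_\sigma-\delta_\tau)^2(\phi*\sigma)\,dx.$$
Hence $\nabla_zr=0$ is equivalent to stationarity. Let $p_i$ be the masses of $\tau_{m^*}$, and let a dot denote differentiation along a line through $z^*$. The same identity gives
$$\ddot r=\sum_{|\theta_i|<m^*}p_i\,F_{\tau_{m^*}}''(\theta_i)\,\dot\theta_i^2-2\int\dot\delta^2f\,dx .$$
The sum is nonpositive. Since $\dot\delta=(\dot f/f)'$ and $\int\dot f=0$, the integral vanishes only if $\dot f=0$. This forces $\dot z=0$, because the functions $\phi(x-\theta_i)$ and $\phi'(x-\theta_i)$ are linearly independent. So the Hessian is negative definite.

The implicit function theorem now gives a locally unique analytic family $\sigma_m$ of stationary $k$ point priors through $\tau_{m^*}$. If $\Delta(\sigma_m)\le0$, then $\tau_m=\sigma_m$ by Theorem 3.1. Conversely, if $k(m)=k$, the parameters of $\tau_m$ are near $z^*$, so $\tau_m=\sigma_m$ and $\Delta(\sigma_m)\le0$. Thus $k(m)=k$ exactly when $\Delta(\sigma_m)\le0$. An analytic function has constant sign, possibly zero, on each side of a point. This proves the local assertions.

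Finally, $k(m)=2$ for small $m$, and $k(m)\to\infty$ (Barletta and Dytso, 2026b). So each $m_j$ is positive and finite. The value of $k(m)$ just to the left of $m_j$ is at most $j+2$, whence $k(m_j)\le j+2$. The value just to the right must then exceed $j+2$, and it is at most $k(m_j)+1$. This gives the stated values and shows that $m_{j+1}>m_j$. Since $k(m)$ is locally bounded, $m_j\to\infty$. □

At $m=m_{k-2}$ the function $F_{\tau_m}$ has exactly $2k$ zeros. The bound in Lemma 3.2 is therefore attained for every $k\ge2$.

## 4. The exact range of the three point prior.

In this section we show that $2<m_1<2.01$, and that a three point prior is least favorable precisely on $(m_0,m_1]$. Four lemmas reduce the proof to evaluations at nine points.

Let $\tau$ put mass $\alpha$ at $0$ and mass $(1-\alpha)/2$ at each of $\pm m$. Put $s=m^2$ and $a=\alpha e^{s/2}/(1-\alpha)$, and drop the subscript $\tau$. The Bayes rule is
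$$\delta(x)=m\,\eta(mx),\qquad \eta(y)=\frac{\sinh y}{\cosh y+a}.$$
Define
$$A=\{R(0)-R(m)\}/s,\qquad D=R''(0)/2.$$

Let $Y\sim N(0,s)$. Then $R(m)=sE[e^{Y-s/2}\{1-\eta(Y)\}^2]$, and symmetrizing in $Y$ gives
$$A=E\,\eta^2(Y)-e^{-s/2}\,E\,\frac{(1+a^2)\cosh Y+2a}{(\cosh Y+a)^2}. \tag{4.1}$$
The function $\eta^2$ decreases in $a$ and increases in $|Y|$. The fraction increases in $a$ and, when $a\le2$, decreases in $|Y|$. Hence $A$ is strictly decreasing in $a$, and for $a\le2$ it is strictly increasing in $s$.

At $a=0$ the root of $A$ is $s=m_0^2$, and $A\to-1$ as $a\to\infty$. So the equation $A=0$ has a positive root $a^*(s)$ exactly when $s>m_0^2$. The root is unique and continuous in $s$, and it defines the prior in Lemma 4.1 of Casella and Strawderman (1981). Let $D^*(s)$ be the value of $D$ at $a^*(s)$. Theorem 3.1 says that
$$k(m)=3\quad\text{if and only if}\quad m>m_0\ \text{ and }\ D^*(m^2)\le0. \tag{4.2}$$

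It is convenient to put $q(y)=a/(\cosh y+a)$ and $\beta=1-a^{-2}$. Then
$$q'=-q\eta,\qquad \eta'=q-\beta q^2,\qquad \eta^2=1-q-\eta'. \tag{4.3}$$

**LEMMA 4.1.** *If $m_0^2<s\le4$ and $a^*(s)\le4/3$, then $D^*(s)<0$.*

PROOF. Take $a=a^*(s)$ and $x>0$, and evaluate $q$ at $mx$. Since $q\le a/(1+a)$, we have $\beta q\le1/4$, and so $s\beta q^2<1$. By (4.3), $\delta''=-s\delta q(1-2\beta q)<0$. Thus $x/\delta(x)$ is increasing. Differentiating (2.1) gives
$$\tfrac12W'=\delta\,(1-s\beta q^2)\Big(\frac x\delta\,\rho-1\Big),\qquad \rho=\frac{1-sq+s\beta q^2}{1-s\beta q^2}.$$
Moreover
$$\frac{d\rho}{dq}=-\frac{s\{1-\beta q(4-sq)\}}{(1-s\beta q^2)^2}<0,$$
so $\rho$ increases with $x$. The product $x\rho/\delta$ is therefore strictly increasing on the half line where it is positive, and $W'$ has at most one positive zero.

It follows that the even function $W$ crosses any level at most four times. As in Lemma 3.2, $F$ has at most four zeros, counted with multiplicity. These must be simple zeros at $\pm m$ and a double zero at the origin. Hence $F<0$ on $(0,m)$ and $F''(0)<0$. □

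For $a>1$ write $a=\cosh\gamma$ with $\gamma>0$, and put $c=\coth\gamma$. Let $\ell(y)=1/(2+2\cosh y)$ be the logistic density, and define
$$p=(\phi_s*\ell)(\gamma),\qquad J=\int_0^\gamma(\phi_s*\ell)(v)\,dv.$$
Primes on $p$ denote derivatives in $\gamma$. The elementary identities
$$\eta'(y)=\ell(y+\gamma)+\ell(y-\gamma),\qquad q(y)=c\int_{-\gamma}^{\gamma}\ell(y+v)\,dv$$
give $E\eta'(Y)=2p$ and $Eq(Y)=2cJ$. The fraction in (4.1) equals $q/a+a\eta'$, and
$$R''(0)=2-4sE\eta'(Y)+s^2E(\eta^2)''(Y).$$
Using (4.3), we obtain
$$A=1-2J\,\frac{a+e^{-s/2}}{\sinh\gamma}-2p\,(1+ae^{-s/2}), \tag{4.4}$$
$$D=1-4sp-s^2(cp'+p'')=1-U+V, \tag{4.5}$$
where
$$U=4sp+s^2(p'+p''),\qquad V=-s^2(c-1)p'.$$

The logistic law is a normal scale mixture (Andrews and Mallows, 1974). Thus
$$p=E\,\phi_v(\gamma),\qquad v=s+v_0, \tag{4.6}$$
where $v_0$ is a positive random variable whose law does not depend on $s$. In particular $p'<0$ and $V>0$.

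**LEMMA 4.2.** *For fixed $s$ and $0<\gamma\le4$, the function $D$ is strictly increasing in $\gamma$, and $U$ is strictly decreasing in $\gamma$.*

PROOF. Let $b$ denote either $\coth\gamma$ or the constant $1$, and put $B=b\gamma$. Then $B\le5$. By (4.6), the $\gamma$ derivative of $-4sp-s^2(bp'+p'')$ is the expectation of
$$\frac{s\gamma}{v}\,\phi_v(\gamma)\Big[4-\frac sv(3+B)+s\Big(\frac{\gamma^2}{v^2}+\frac b\gamma+b'\Big)\Big].$$
For both choices of $b$ we have $b/\gamma+b'>(B-1)^+/\gamma^2$. Using $v\ge s$ and the inequality of arithmetic and geometric means, we see that the bracket exceeds
$$\frac sv\Big\{1-B+2\sqrt{(B-1)^+}\Big\},$$
which is nonnegative for $B\le5$. □

We next work along the lines
$$L_\kappa:\quad\gamma=s/2+\kappa,\qquad\kappa\ge0.$$
Let $\partial=\partial_s+\frac12\partial_\gamma$ denote differentiation along such a line. Since $\phi_s(s/2-x)=e^{-s/8}e^{x/2}\phi_s(x)$, on $L_\kappa$ we have
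$$p=e^{-s/8}\int_0^\infty\phi_s(x)\mu(x)\,dx,\qquad \tfrac12-J=e^{-s/8}\int_0^\infty\phi_s(x)\nu(x)\,dx. \tag{4.7}$$
Here, with $C=\cosh x$ and $d=e^\kappa+(e^{2\kappa}-1)/2\ge\cosh\kappa$,
$$\mu(x)=\sum_\pm e^{\pm x/2}\ell(\kappa\pm x)=\frac{e^{-\kappa}\cosh(x/2)\,(C+d)}{(C+\cosh\kappa)^2},$$
$$\nu(x)=\sum_\pm\frac{e^{\pm x/2}}{1+e^{\kappa\pm x}}=\frac{(1+e^{-\kappa})\cosh(x/2)}{C+\cosh\kappa}.$$
From now on $\langle\cdot\rangle$ denotes an average with respect to the density on $(0,\infty)$ proportional to $\phi_s\mu$.

**LEMMA 4.3.** *On each line $L_\kappa$, $\kappa\ge0$, the ratio $A/p$ is strictly increasing for $s\ge2$. If $\kappa\ge\log2$, then $A<0$ on $L_\kappa$.*

PROOF. Rewrite (4.4) as
$$\frac A{2p}=\frac{1/2-J}{p}-\Big(1+\frac{e^\kappa+e^{-s-\kappa}}2\Big)-\frac{(1+e^{-\kappa})\,e^{-s/2}J}{p\,\sinh\gamma}. \tag{4.8}$$

The first term equals $\langle\nu/\mu\rangle$, and
$$\nu/\mu=(1+e^\kappa)(C+\cosh\kappa)/(C+d)$$
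is nondecreasing in $x$. The densities $\phi_s$ have monotone likelihood ratio on $(0,\infty)$, so this term is nondecreasing in $s$. Its limit is $\int\nu/\int\mu$, which equals $2$ by an integration by parts. Hence $A/(2p)<1-e^\kappa/2$, which proves the second assertion.

The expression in parentheses in (4.8) is strictly decreasing. For the last fraction, note that $\partial J=(p+p')/2\le p/2$ and $J\ge\gamma p$. Thus
$$\partial\log J\le1/(2\gamma)<c/2=\partial\log\sinh\gamma.$$
By (4.7), $\partial\log p\ge-1/8-1/(2s)>-1/2$. So the last fraction is decreasing as well. □

**LEMMA 4.4.** *Let $0\le\kappa\le\log2$. Along $L_\kappa$,*

(i) *$D$ is strictly convex for $2.2\le s\le4.8$;*

(ii) *$U$ is decreasing for $4.8\le s\le16$, and $U\le0$ for $s\ge16$.*

PROOF. The function $\mu$ is decreasing, because
$$\frac{d\log\mu}{dC}=\frac1{2(C+1)}+\frac1{C+d}-\frac2{C+\cosh\kappa}\le\frac1{2(C+1)}-\frac1{C+\cosh\kappa}<0 .$$
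With $w=x^2/s$, integration by parts therefore gives
$$\langle w\rangle\le1,\qquad\langle w^2\rangle\le3\langle w\rangle,\qquad\langle w^3\rangle\le5\langle w^2\rangle. \tag{4.9}$$

Since $\partial p=(p'+p'')/2$, we have $U=2\,\partial(s^2p)$. Put $g=3-s/4$. Differentiating (4.7) yields
$$U=sp\,\langle g+w\rangle,$$
$$\partial U=\frac p2\,\big\langle g^2-6+(2g-4)w+w^2\big\rangle,$$
$$\partial^2U=\frac p{4s}\,\big\langle g^3-18g+24+(3g^2-12g+6)w+(3g-12)w^2+w^3\big\rangle .$$

If $s\ge16$, then $g\le-1$ and $U\le0$ by (4.9). If $4.8\le s\le16$, then $-1\le g\le1.8$ and
$$2\,\partial U/p\le g^2-6+(2g-1)^+<0.$$
This proves (ii).

Now let $2.2\le s\le4.8$, so that $1.8\le g\le2.45$. Then $3g^2-12g+6<-5$ and $3g-7\le0.35$. By (4.9), the terms of $\partial^2U$ involving $w$ have a nonpositive average. Hence
$$-\partial^2U\ge\frac p{4s}\,(18g-g^3-24). \tag{4.10}$$

By (4.6), $V=E\psi$, where $\psi=s^2(c-1)\gamma v^{-1}\phi_v(\gamma)$. The function $\log(c-1)$ is convex in $\gamma$, and $s/2\le\gamma\le s\le v$. Therefore
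$$\partial^2\log\psi\ \ge\ -\frac2{s^2}-\frac1{4\gamma^2}-\frac{(\gamma-v/2)^2}{v^3}\ \ge\ -\frac{12+s}{4s^2}.$$
Also
$$V\le sp\,\gamma(c-1),\qquad \gamma(c-1)=\frac{2\gamma}{e^{2\gamma}-1}\le\frac s{e^s-1}.$$
Since $\partial^2\psi\ge\psi\,\partial^2\log\psi$, it follows that
$$\partial^2V\ge-\frac p{4s}\cdot\frac{s(12+s)}{e^s-1}. \tag{4.11}$$

The last fraction in (4.11) is decreasing. It is below $3.9$ at $s=2.2$ and below $2.4$ at $s=3$. The concave function $18g-g^3-24$ exceeds $5$ for $2.2\le s\le3$, and exceeds $2.5$ for $3\le s\le4.8$. Adding (4.10) and (4.11) gives $\partial^2D>0$. □

The values that we need can be found with a calculator. The logistic characteristic function is $\pi\xi/\sinh\pi\xi$, so Poisson summation gives
$$\sum_{n\in\mathbb Z}(\phi_s*\ell)(\gamma+6\pi n)=\frac1{6\pi}+\sum_{j\ge1}\frac{j\,e^{-sj^2/18}}{9\sinh(\pi j/3)}\,\cos\frac{j\gamma}3. \tag{4.12}$$
This identity may be differentiated term by term, or integrated from $0$ to $\gamma$.

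Since $|\ell'|,|\ell''|\le\ell\le e^{-|y|}$, the function $\phi_s*\ell$ and its first two derivatives are bounded by $e^{s/2-|y|}$. The terms with $n\ne0$ thus contribute at most
$$2e^{s/2}\cosh\gamma\,/(e^{6\pi}-1)$$
to each of $J,p,p',p''$. This is less than $1.2\times10^{-6}$ at every point of Table 1. For $s\ge2.2$, the terms with $j\ge8$ contribute less than $1.3\times10^{-6}$.

Seven terms of (4.12) therefore determine the entries for $J,p,p',p''$ to within $4\times10^{-6}$. By (4.4) and (4.5), the listed values of $A$ are correct to within $5\times10^{-5}$, and those of $D$ and $U$ to within $4\times10^{-4}$.

**TABLE 1.** *Values at $\gamma=s/2+\kappa$.*

| Row | $s$ | $\kappa$ | $J$ | $p$ | $p'$ | $p''$ | Result |
|---|---|---|---|---|---|---|---|
| 1 | 2.2 | −.305 | .138145 | .166141 | | | $A=-.00191$ |
| 2 | 2.2 | .15 | | .150622 | −.039528 | −.020395 | $D=-.0012$ |
| 3 | 2.9 | .15 | .246104 | .131485 | | | $A=-.00460$ |
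| 4 | 2.9 | .37 | | .122897 | −.040073 | −.008084 | $D=-.0024$ |
| 5 | 4 | .36 | .313469 | .100111 | | | $A=.00062$ |
| 6 | 4 | .365 | .313969 | .099937 | −.034768 | −.002004 | $A=-.00034$, $D=-.0007$ |
| 7 | 4.04 | .365 | .315267 | .099205 | −.034583 | −.001851 | $A=.00061$, $D=.0012$ |
| 8 | 4.04 | .37 | .315762 | .099032 | | | $A=-.00034$ |
| 9 | 4.8 | .36 | | .086638 | −.031189 | .000396 | $U=.9540$ |

**THEOREM 4.1.** *The equation $D^*(m^2)=0$ has exactly one root $m>m_0$. This root is the number $m_1$ of Theorem 3.2, and*
$$2<m_1<2.01.$$
*A three point prior is least favorable if and only if $m_0<m\le m_1$. In that range the minimax estimator is*
$$\delta(x)=\frac{m\sinh mx}{\cosh mx+a^*(m^2)}.$$
*For every $m>m_1$ the least favorable prior has at least four atoms, and it has exactly four on an interval immediately to the right of $m_1$.*

PROOF. We first show that $D^*<0$ for $m_0^2<s\le4$.

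Let $s\le2.2$. In row 1 we have $a=\cosh0.795<4/3$. Since $A$ is increasing in $s$ at this value of $a$, it follows that $a^*(s)<4/3$. Lemma 4.1 gives $D^*(s)<0$.

Let $2.2\le s\le2.9$. By row 3 and Lemma 4.3, $A<0$ on this segment of $L_{0.15}$. Hence $a^*(s)<\cosh(s/2+0.15)$. By rows 2 and 4 and Lemma 4.2, $D<0$ at both ends of the segment. By Lemma 4.4(i), $D<0$ along the whole segment. If $a^*(s)\le4/3$ we apply Lemma 4.1, and otherwise we apply Lemma 4.2. In either case $D^*(s)<0$.

For $2.9\le s\le4$ the same argument applies to $L_{0.365}$, with rows 4 and 6.

Now let $s\ge4$. Row 5 and Lemma 4.3 show that
$$a^*(s)=\cosh\{s/2+\kappa^*(s)\},\qquad 0.36<\kappa^*(s)<\log2,$$
and that $\kappa^*$ is strictly increasing. By rows 7 and 8, $0.365<\kappa^*(4.04)<0.37$. Row 7 and Lemma 4.2 then give $D^*(4.04)>0$. So the smallest zero $s_1$ of $D^*$ lies in $(4,4.04)$.

Put $\kappa_1=\kappa^*(s_1)$, so that $\kappa_1<0.37$. On $L_{\kappa_1}$ the function $D$ is negative at $s=2.9$, by row 4 and Lemma 4.2, and it vanishes at $s_1$. By convexity it is positive for $s_1<s\le4.8$. For these $s$ we have $\kappa^*(s)>\kappa_1$, and Lemma 4.2 gives $D^*(s)>0$.

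Finally, row 9 and Lemma 4.2 show that $U<1$ at $s=4.8$ whenever $0.36\le\kappa\le\log2$. By Lemma 4.4(ii), $U<1$ on each of these lines for all $s\ge4.8$. Since $V>0$, (4.5) gives $D^*(s)>0$ for $s\ge4.8$.

Thus $D^*$ is negative before $s_1$ and positive after it. By (4.2), $k(m)=3$ exactly when $m_0<m\le\sqrt{s_1}$. For $m>m_0$ the two point prior has $R(0)>R(m)$, so $k(m)\ne2$. Therefore $k(m)\ge4$ for all $m>\sqrt{s_1}$, and $m_1=\sqrt{s_1}\in(2,2.01)$. The last assertion follows from Theorem 3.2. □

Interpolation in Table 1 suggests $m_1\approx2.004$. The range $m_0<m\le2$ conjectured by Casella and Strawderman is thus correct, and very nearly the whole range.

Theorem 3.2 leaves open the possibility that, beyond $m_1$, the number of atoms sometimes decreases by one as $m$ increases. We expect that this never happens, as Fan et al. (2026) proved for mutual information, but we have not proved it. The criterion of Theorem 3.1 does not depend on the answer.
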